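# SEQUENTIAL SELECTION FOR GENERATION FROM CORRUPTED DATA AT NEAR-OPTIMAL SIMULATION COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fisher–Rao Residual Flow Matching (FRRF) learns a clean generator from corrupted data by reweighting generated candidates and refitting. Its recovery theorem assumes coverage in every round and prescribes order $\varepsilon^{-4}$ simulator calls per round for accuracy $\varepsilon$. We replace its selection step by sequential tests and prove the same recovery bound with $\widetilde O(\varepsilon^{-2}+\varsigma\alpha^{-2})$ calls. Here $\alpha$ is the inverse-stability constant and $\varsigma$ measures coverage by the initial generator alone. For large sample size $n$, three rounds and $O(n)$ calls reach the statistical rate, compared with order $\log n$ rounds and $n^2\log n$ calls before. Coverage can be dropped entirely at an additive cost independent of $\varepsilon$. Lower bounds for arbitrary adaptive procedures show that our one-round error is minimax optimal up to one logarithm. For bounded $\varsigma$, the total cost is also optimal up to logarithms under our stability condition.

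## 1 INTRODUCTION

A telescope or a particle detector can often be simulated even when the population it measures is unknown. A clean signal $X\sim\mu^\star$ then produces a measurement $Y\sim K(\cdot\mid X)$, where the channel $K$ is available only through sampling. The task is to learn a generator of $\mu^\star$ from $n$ independent measurements. Since simulation can be expensive, we ask how many calls to $K$ this requires.

FRRF (Anonymous, 2027) addresses the task in rounds. It draws $N$ candidates from the current generator, simulates each $m$ times, selects weights that reduce a maximum mean discrepancy (MMD) to the data, and fits the weighted law. Let $F$ be half the squared MMD, with initial value $F_0$. Theorem 1 of that paper assumes inverse stability, $F\ge\alpha\,\mathrm{KL}(\mu^\star\|\cdot)$, fitting accuracy $\varepsilon$, and a coverage condition on every bank of candidates. It concludes that

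$$\mathbb E\,\mathrm{KL}(\mu^\star\|\mu_T)\lesssim\alpha^{-1}\big[2^{-T}F_0+n^{-1}+\varepsilon^2\big].\tag{1}$$

Its conditions force $Nm\gtrsim F_0\varepsilon^{-4}$. Coverage is verified there when every iterate satisfies $\mathbb E_{\mu_k}(d\mu^\star/d\mu_k)^2\le\varsigma$, with a budget of order $\varsigma^2\varepsilon^{-4}$ per round. Two observations reduce this cost.

**Using stability in every round.** The proof of (1) invokes stability only at the last iterate. But stability also says that a generator with a small observation error needs only a small clean correction. We show that a small correction can be selected with few simulations.

**Testing candidates without estimating them.** An accurate weighted population does not require an accurate estimate for each candidate. It suffices to keep each candidate with a probability slightly biased toward the current residual. A short random walk supplies this bias. Regions that the generator nearly misses are handled by a separate reservoir of candidates.

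The table summarizes the resulting guarantees for (1), up to numerical factors.

| | Coverage assumed | Calls per round | Rounds |
|---|---|---|---|
| Anonymous (2027) | every iterate | $\varsigma^2\varepsilon^{-4}$ | $\log(1/\varepsilon)$ |
| Theorem 2 | initial law | $\varepsilon^{-2}+\varsigma\alpha^{-2}\log^2(e\varsigma/\alpha)$ | $\log(1/\varepsilon)$; three for small $\varepsilon$ |
| Corollary 1(b) | none | $\varepsilon^{-2}+e^{C/\alpha}$ | $\log(1/\varepsilon)$ |

### 1.1 Related Work

**Recovery from corrupted observations.** The separation of selection from fitting, the realization error, and the recurrence for the mean error come from FRRF. SCSI (Modi et al., 2026) and DiffEM (Hosseintabar et al., 2025) obtain geometric KL convergence under other inverse conditions, in terms of the error of a learned transport or posterior. Chérief-Abdellatif & Alquier (2022) and Vashistha et al. (2026) give statistical rates for minimum-MMD estimators. Our concern is the number of black-box calls needed to reach such accuracy by reweighting.

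**Matching a mean with bandit feedback.** Rezaei et al. (2025) learn a mixture of $N$ fixed generators from $S$ samples, with excess quadratic loss $O(\sqrt{N\log S/S})$. Niss et al. (2022) study whether a target lies in the convex hull of finitely many unknown means. Here the number of candidates grows with the accuracy, and our leading term $1/S$ does not depend on it.

**Borrowed components.** Responding to a running residual is the idea of approachability (Blackwell, 1956) and kernel herding (Chen et al., 2010). Accepting or rejecting a stream to reduce discrepancy is online thinning (Dwivedi et al., 2019). Our test is the gambler's-ruin form of Wald's (1947) sequential test. The reservoir uses a harmonic allocation like that of Audibert et al. (2010). The lower bounds use the change-of-measure argument of Auer et al. (2002). What is new is the combination, its error bound in terms of Hellinger distance, and the matching instances.

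## 2 PRELIMINARIES

**Observation means.** Let $\phi$ be a fixed measurable feature map into a separable Hilbert space $\mathcal H$, with $\|\phi\|\le1$. For a finite measure $\nu$ on the clean space $\mathcal X$, put

$$\psi(x)=\mathbb E_{K(\cdot\mid x)}\phi(Y),\qquad m_\nu=\int\psi\,d\nu,\qquad F(\nu)=\tfrac12\|m^\star-m_\nu\|^2,$$

where $m^\star=m_{\mu^\star}$. The empirical feature mean $\widehat m$ of the data has error $\delta_n=\|\widehat m-m^\star\|$, with $\mathbb E\delta_n^2\le1/n$. The symbols $c$, $C$, $C_0$ and $\lesssim$ involve numerical constants only.

**Stability.** Write $H^2(\nu)=\int(\sqrt{d\mu^\star}-\sqrt{d\nu})^2\le2$. For $\alpha\in(0,1]$ and $b\ge0$, a law $\nu$ is *$(\alpha,b)$-stable* if

$$\alpha H^2(\nu)\le F(\nu)+b^2.\tag{2}$$

It is *KL-stable* if $\alpha\,\mathrm{KL}(\mu^\star\|\nu)\le F(\nu)$, which is the condition behind (1). Since $H^2\le\mathrm{KL}$, KL-stability implies (2) with $b=0$.

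**Coverage.** For $\varsigma\ge1$ and $\tau\ge0$, a law $\pi$ *$(\varsigma,\tau)$-covers* $\mu^\star$ if

$$\mu^\star=v\pi+\zeta,\qquad v\ge0,\quad\zeta\ge0,\quad\mathbb E_\pi v^2\le\varsigma,\quad\zeta(\mathcal X)\le\tau.$$

When $\tau=0$, this reads $\mathbb E_\pi(d\mu^\star/d\pi)^2\le\varsigma$, and we say that $\pi$ *$\varsigma$-covers* $\mu^\star$.

## 3 SEQUENTIAL SELECTION

Selection takes an incoming law $\mu$, a reference law $\pi$, the data mean $\widehat m$, and an integer budget $S\ge4$. It does not need to know $\alpha$, $b$, or $\varsigma$. Set $\Lambda=\lceil\log_2S\rceil$ and $R=\lfloor S/\Lambda\rfloor$.

To match total mass along with the mean, append a constant coordinate:

$$\Phi=\frac{(\phi,1)}{\sqrt2},\qquad\Psi=\frac{(\psi,1)}{\sqrt2},\qquad\widehat z=\frac{(\widehat m,1)}{\sqrt2}.$$

All three have norm at most one. Every inner product below can be computed by kernel evaluations.

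### 3.1 Test candidates against the running residual

**The test.** Fix a candidate $x$, a direction $f$ with $\|f\|\le1$, and an integer $L\ge1$. Start a walk at zero. At each step, simulate $Y\sim K(\cdot\mid x)$, move up by one with probability $(1+\langle f,\Phi(Y)\rangle)/2$, and otherwise move down by one. $\mathrm{Test}(x,f,L)$ returns the weight $2$ if the walk reaches $L$ before $-L$, and $0$ otherwise.

**The reservoir.** The test can at most double the mass of a region. To supply larger corrections, draw $X'_1,\dots,X'_R$ independently from $\pi$. Simulate $X'_i$ exactly $M_i=\lceil R/i\rceil$ times, and let $\widehat\Psi_i$ be the average of $\Phi$ over these simulations. Put $e_i=4\sqrt{\Lambda/M_i}$.

For a direction $f$, let $I(f)$ be the first index maximizing the lower confidence bound $\langle f,\widehat\Psi_i\rangle-e_i$. Set $V(f)=1$ if this maximum is positive, and $V(f)=0$ otherwise.

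**A run.** Draw a bank $X_1,\dots,X_S$ independently from $\mu$. A run with parameters $(L,B)$, where $B\le S$, starts from $Z_0=0$. For $t=1,\dots,B$, it proceeds as follows.

1. Set $f_t=Z_{t-1}/\|Z_{t-1}\|$, with $f_t=0$ if $Z_{t-1}=0$.
2. Set $W_t=\mathrm{Test}(X_t,f_t,L)$, $I_t=I(f_t)$, and $V_t=V(f_t)$.
3. Draw fresh $Y_t\sim K(\cdot\mid X_t)$ and $Y'_t\sim K(\cdot\mid X'_{I_t})$, and update
$$Z_t=Z_{t-1}+\widehat z-W_t\Phi(Y_t)-V_t\Phi(Y'_t).$$

The run returns the residual $Z_B$ and the measure $\sigma=B^{-1}\sum_t(W_t\delta_{X_t}+V_t\delta_{X'_{I_t}})$.

### 3.2 Choose a run, then fit

Longer tests permit larger corrections but leave room for fewer candidates. We try a geometric grid of lengths and compare the residuals.

**Algorithm 1** Sequential selection and fitting: one round

1. Draw the bank from $\mu=\mu_k$ and the reservoir from $\pi=\pi_k$.
2. Make run $0$ with $L=1$ and $B_0=S$, and set $c_0=0$.
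3. For each $j\ge1$ with $4^j\le R$, make run $j$ with $L=2^j$ and $B_j=\lfloor R/4^j\rfloor$, and set $c_j=12\sqrt{\Lambda/B_j}$. Runs share the bank and reservoir but use their own simulations.
4. Among the outputs $(Z^{(j)},\sigma_j)$, choose $\hat\jmath$ minimizing $\|Z^{(j)}\|/B_j+c_j$. Let $\widehat\nu$ be $\sigma_{\hat\jmath}$ normalized to mass one, or the empirical law of the bank if $\sigma_{\hat\jmath}=0$.
5. Fit $\mu_{k+1}$ to $\nu_k=\ell\lambda_k+(1-\ell)\widehat\nu$. Here $\lambda_k$ is the empirical law of all candidates drawn from $\mu_k$ in this round, and $\ell\in[0,\frac12]$ is a weight floor.

If $\pi_k=\mu_k$, then $\nu_k$ reweights the generator's own samples with floor $\ell$, which is exactly the input of the FRRF residual fit. If $\pi_k=\mu_0$, it also contains samples from the initial generator.

As in Anonymous (2027, Eq. 28), fitting enters the analysis only through $g_k=\|m_{\mu_{k+1}}-m_{\nu_k}\|$. We assume $\|g_k\|_{L^2}\le\varepsilon_{\rm fit}$ throughout. All rounds reuse one dataset, and their other draws are fresh.

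## 4 FROM SEQUENTIAL SELECTION TO RECOVERY

We first bound the error of one selection. This bound needs no stability assumption.

**Theorem 1 (One selection).** *Fix $\mu$, $\pi$ and $\widehat m$, and suppose $\pi$ $(\varsigma,\tau)$-covers $\mu^\star$. Put $D=H^2(\mu)$ and $\gamma=\Lambda\sqrt{\varsigma/S}$. Selection draws at most $2S$ candidates, makes at most $6S$ simulator calls in expectation, and satisfies*

$$\mathbb E\|m^\star-m_{\widehat\nu}\|^2\le C_0\Big[D\min\{D,\gamma\}+\frac1S+\tau^2+\delta_n^2\Big],\tag{3}$$

*where $C_0\ge1$ is numerical.*

Stability bounds $D$ by the incoming observation error, so (3) becomes a contraction.

**Theorem 2 (Recovery).** *Suppose that, almost surely for every $k<T$, the law $\mu_k$ is $(\alpha,b)$-stable and $\pi_k$ $\varsigma$-covers $\mu^\star$. Suppose also that*

$$\kappa:=\frac{C_0\Lambda}{\alpha}\sqrt{\frac\varsigma S}\le\frac1{25},$$

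*which holds whenever $S\ge C\varsigma\alpha^{-2}\log^2(e\varsigma/\alpha)$. Then, with $F_0=\mathbb EF(\mu_0)$,*

$$\mathbb EF(\mu_T)\lesssim(\ell+\sqrt\kappa)^{2T}F_0+\frac1n+\frac1S+\kappa b^2+\varepsilon_{\rm fit}^2,\tag{4}$$

*and $(\ell+\sqrt\kappa)^2<\frac12$. In particular, if $\mu_0,\dots,\mu_T$ are KL-stable, $S\ge\varepsilon^{-2}$, and $\varepsilon_{\rm fit}\le\varepsilon$, then (1) holds.*

With $\pi_k=\mu_0$, the coverage hypothesis concerns the initialization only. With a small floor, the contraction factor also improves as the budget grows.

**Corollary 1 (Three regimes).**

*(a) Three rounds. Suppose the iterates are KL-stable, $\mu_0$ $\varsigma$-covers $\mu^\star$, $\varepsilon_{\rm fit}\le n^{-1/2}$, and $n/\log^6(en)\ge C\varsigma^3\alpha^{-6}$. Take $\pi_k=\mu_0$, $S=n$, and $\ell=n^{-1/4}$. Then at most $18n$ expected calls in total give*

$$\mathbb E\,\mathrm{KL}(\mu^\star\|\mu_3)\lesssim\frac1{\alpha n}.$$

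*(b) No coverage assumption. Suppose the iterates are KL-stable and $\varepsilon_{\rm fit}\le\varepsilon$. Take $\pi_k=\mu_k$ and $S\ge\max\{\varepsilon^{-2},e^{C/\alpha}\}$. Then (1) holds.*

*(c) Hölder stability. Suppose $H^2(\mu_k)\le C_HF(\mu_k)^\theta$ for $k\le T$, where $\theta\in[0,1]$ and $C_H\ge1$, and each $\pi_k$ $\varsigma$-covers $\mu^\star$. Let $\max\{n^{-1/2},\varepsilon_{\rm fit}\}\le\varepsilon\le1$. Then $O(\log(e/\varepsilon))$ rounds with*

$$S=\widetilde O\big(\varepsilon^{-2}+\varsigma C_H^2\varepsilon^{-4(1-\theta)}\big)$$

*give $\mathbb EF(\mu_T)\lesssim\varepsilon^2$ and $\mathbb EH^2(\mu_T)\lesssim C_H\varepsilon^{2\theta}$.*

Part (c) applies to ill-posed problems in which KL-stability fails for every $\alpha>0$. The exponent two persists as long as $\theta\ge\frac12$.

**These costs are necessary.** A *problem* consists of a finite clean space, a feature map, a reference law $\pi$, and finitely many pairs $(K,\mu^\star)$ with a common observation law. A procedure knows the problem, including that observation law, but not which pair is in force. It may call $K$ adaptively at any clean states and output any law $\widehat\nu$. Its *cost* is the largest expected number of calls over the pairs, and its *risk* is the largest value of $\mathbb EF(\widehat\nu)$.

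**Theorem 3 (Lower bounds).** *Let $\varsigma\ge10$. In both problems below, $\pi$ $\varsigma$-covers $\mu^\star$ for every pair.*

*(a) For $1/S\le D\le1$, there is a problem with a known law $\mu$ satisfying $H^2(\mu)\le D$ for every pair, on which every procedure of cost at most $S$ has risk at least*

$$c\Big[D\min\{D,\sqrt{\varsigma/S}\}+\frac1S\Big].$$

*(b) For $\varepsilon>0$ and $72\varepsilon^2\le\alpha\le1/11$, there is a problem in which every law is $(\alpha,\varepsilon)$-stable and risk at most $\varepsilon^2$ requires cost at least $c(\varepsilon^{-2}+\alpha^{-2})$. If $\alpha\le\varepsilon/9$, it requires cost at least $c\varsigma\alpha^{-2}$.*

Part (a) matches (3) up to the factor $\Lambda$. In the setting of (b), Theorem 2 with $\mu_0=\pi_k=\pi$ and $\mu_{k+1}=\nu_k$ reaches risk $\varepsilon^2$ at total cost $\widetilde O(\varepsilon^{-2}+\varsigma\alpha^{-2})$. This is optimal up to logarithms when $\varsigma$ is bounded or $\alpha\le\varepsilon/9$.

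Taking $\alpha=72\varepsilon^2$ with $\varepsilon$ small shows that coverage alone requires order $\varsigma\varepsilon^{-4}$ calls. An analysis that uses stability only at the last iterate therefore cannot improve the exponent four.

**The original selection rule.** Using stability in every round also improves the guarantee for unmodified FRRF.

**Proposition 1.** *Run Algorithm 2 of Anonymous (2027) with quadratic-MMD selection, a fixed step size $\eta$, and weights constrained only by normalization and a floor $\ell\le\frac12$. Suppose every iterate is KL-stable and $\varsigma$-covers $\mu^\star$, and the combined solver and fitting error of that paper is at most $\varepsilon$. Then (1) holds for*

$$\eta\ge C\varsigma\alpha^{-2},\qquad m\ge4\eta,\qquad N\ge\max\{C\varsigma\alpha^{-2},\varepsilon^{-2}\}.$$

For small $\varepsilon$, this budget is the product of $\varsigma\alpha^{-2}$ and $\varepsilon^{-2}$. Sequential selection replaces the product by a sum.

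## 5 CONCLUSION AND LIMITATIONS

Under inverse stability, the simulator calls needed for recovery scale like the number of observations, apart from an additive term set by conditioning and initial coverage.

**Limitations.** As in FRRF, fitting accuracy and stability of the generated laws are assumptions. The small floor in Corollary 1(a) may make fitting harder, and a constant floor needs logarithmically many rounds. We count expected simulator calls, have not optimized kernel arithmetic or constants, and report no experiments. The $\alpha^{-2}$ lower bound is proved under (2) with $b=\varepsilon$, and we do not claim it under exact KL-stability. The optimal dependence on $\varsigma$ when $\varepsilon\ll\alpha$ remains open.

## A THEORY

Section A.1 proves the selection bound and Section A.2 iterates it. Section A.3 proves the lower bounds, and Section A.4 treats the original selection rule.

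### A.1 Proof of the selection theorem

#### A.1.1 Concentration and a decomposition of the truth

We use the Hilbert-space case of Pinelis (1994, Theorem 3.5). If $d_1,\dots,d_B$ are martingale differences with $\|d_t\|\le a$, then

$$\Pr\Big(\Big\|B^{-1}\sum_td_t\Big\|>x\Big)\le2e^{-Bx^2/(2a^2)}.\tag{5}$$

Write $\mu^\star=w\mu+\mu_s$ with $\mu_s\perp\mu$, and define

$$u=\min\{w,2\}-1,\qquad\xi=(w-2)_+\mu+\mu_s,\qquad p=\xi(\mathcal X).$$

Then $\mu^\star=(1+u)\mu+\xi$, with $|u|\le1$ and $0\le\xi\le\mu^\star$. Also $D=\mathbb E_\mu(\sqrt w-1)^2+\mu_s(\mathcal X)$.

Pointwise, $u^2\le(1+\sqrt2)^2(\sqrt w-1)^2$. Moreover $(w-2)_+\le2(\sqrt w-1)^2$, because $2(\sqrt w-1)^2-(w-2)=(\sqrt w-2)^2$. Hence

$$\mathbb E_\mu u^2\le6D,\qquad p\le2D.\tag{6}$$

The test will account for $u$, and the reservoir for $\xi$. Write $s_f(x)=\langle f,\Psi(x)\rangle$.

#### A.1.2 The test realizes bounded corrections

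**Lemma 1.** *Let $s=s_f(x)$. The test makes at most $L^2$ calls in expectation. Its expected output is $1+t_L(s)$, where $t_L(s)=\tanh(L\operatorname{artanh}s)$ and $t_L(\pm1)=\pm1$. For every $|u|\le1$,*

$$us-s\,t_L(s)\le u^2/L.\tag{7}$$

*Proof.* The steps are independent signs with mean $s$. By the gambler's-ruin formula, the walk exits at $L$ with probability

$$\frac{(1+s)^L}{(1+s)^L+(1-s)^L}=\frac{1+t_L(s)}2.$$

The expected duration is $L^2$ if $s=0$. Otherwise it is $Lt_L(s)/s$ by Wald's identity, which is at most $L^2$ because $|\tanh(Ly)|\le L|\tanh y|$.

Put $y=L|s|$ and $a=|u|$. The number $t_L(s)$ has the sign of $s$, and $|t_L(s)|\ge\tanh y\ge y/(1+y)$. It therefore suffices to show $ay-y^2/(1+y)\le a^2$. This follows from

$$(1+y)(a^2-ay)+y^2=a^2+(1-a)(y^2-ay)\ge a^2-\tfrac14(1-a)a^2\ge0.\qquad\square$$

#### A.1.3 The reservoir supplies the remaining mass

Let $G$ be the event that $\|\widehat\Psi_i-\Psi(X'_i)\|\le e_i$ for all $i\le R$. By (5) with $a=2$,

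$$\Pr(G^c)\le2Re^{-2\Lambda}\le2/S.$$

**Lemma 2.** *There is a nonnegative function $d_{\rm res}$ of the reservoir with $\mathbb Ed_{\rm res}^2\lesssim p\min\{p,\gamma\}+\tau^2$ such that, on $G$, simultaneously for all $\|f\|\le1$,*

$$\int s_f\,d\xi\le V(f)\,s_f(X'_{I(f)})+d_{\rm res}.\tag{8}$$

*Proof.* Put $h=\max\{0,\max_i(\langle f,\widehat\Psi_i\rangle-e_i)\}$. On $G$,

$$V(f)\,s_f(X'_{I(f)})\ge h\ge0,\qquad s_f(X'_i)\le h+2e_i.$$

If $p\le\gamma$, take $d_{\rm res}=p$, which suffices because $s_f\le1$.

Otherwise $\gamma<p\le1$. Set $N=\lfloor\varsigma/(p\gamma)\rfloor$. Since $1\le\varsigma/(p\gamma)\le\varsigma/\gamma^2=S/\Lambda^2$, we have $1\le N\le R$ and $N\ge\varsigma/(2p\gamma)$.

Write $\xi=g\mu^\star$ with $0\le g\le1$, so that $\xi=gv\pi+g\zeta$. Define

$$\xi_N=\frac1N\sum_{i\le N}(gv)(X'_i)\,\delta_{X'_i},\qquad\beta=\Big\|\int\Psi\,d(\xi_N-gv\pi)\Big\|.$$

Independence gives $\mathbb E\beta^2\le\varsigma/N\le2p\gamma$. The constant coordinate of $\Psi$ gives $\xi_N(\mathcal X)\le p+\sqrt2\beta$. The radii $e_i$ are nondecreasing, so $s_f\le\min\{1,h+2e_N\}$ on the support of $\xi_N$. Therefore

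$$\int s_f\,d\xi\le\tau+\beta+(p+\sqrt2\beta)\min\{1,h+2e_N\}\le h+\tau+3\beta+2pe_N.$$

Take $d_{\rm res}=\tau+3\beta+2pe_N$. Since $R\ge S/(2\Lambda)$, we have $e_N^2\le16\Lambda N/R\le32\gamma^2N/\varsigma$. Thus $p^2e_N^2\le32p\gamma$. $\square$

#### A.1.4 One run

**Lemma 3.** *A run with parameters $(L,B)$ satisfies*

$$\mathbb E\big[\mathbf 1_G\|Z_B/B\|^2\big]\lesssim\frac{D^2}{L^2}+\frac1B+D\min\{D,\gamma\}+\tau^2+\delta_n^2.\tag{9}$$

*Its simulation error $E=\|Z_B/B-(\widehat z-\int\Psi\,d\sigma)\|$ satisfies, for every $a\ge0$,*

$$\mathbb E(E-a)_+^2\le\frac{144}B\,e^{-Ba^2/72}.\tag{10}$$

*Proof.* Condition on a reservoir in $G$. Given the earlier steps of this run, $X_t$ has law $\mu$. Given also $X_t$, the draw $Y_t$ is independent of $W_t$. With $s=s_{f_t}$, we have

$$\langle f_t,\widehat z\rangle\le\delta_n+\mathbb E_\mu[(1+u)s]+\int s\,d\xi.$$

Consequently, by (6)–(8),

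$$\begin{aligned}\mathbb E[\langle f_t,Z_t-Z_{t-1}\rangle\mid\text{past}]&\le\delta_n+\mathbb E_\mu[us-s\,t_L(s)]+\int s\,d\xi-V_ts(X'_{I_t})\\&\le\delta_n+6D/L+d_{\rm res}=:d.\end{aligned}$$

Each increment has norm at most $4$. Put $z_t^2=\mathbb E[\|Z_t\|^2\mid\text{reservoir}]$. Expanding the square gives

$$z_t^2\le z_{t-1}^2+2dz_{t-1}+16\le(z_{t-1}+d)^2+16.$$

Induction yields $z_t\le td+4\sqrt t$, because $(td+4\sqrt{t-1})^2+16\le(td+4\sqrt t)^2$. Averaging over the reservoir with Lemma 2 and (6) proves (9).

Next, $E$ is the norm of the average of

$$W_t\{\Phi(Y_t)-\Psi(X_t)\}+V_t\{\Phi(Y'_t)-\Psi(X'_{I_t})\}.$$

These are martingale differences of norm at most $6$, since $Y_t$ and $Y'_t$ are drawn after the weights. By (5),

$$\Pr(E>a+x)\le2e^{-Ba^2/72}e^{-Bx^2/72}\qquad(x\ge0).$$

Integrating against $2x\,dx$ gives (10). $\square$

#### A.1.5 Proof of Theorem 1

**Cost.** The reservoir uses at most $R(2+\log R)\le2S$ calls. Run $0$ uses $3S$. There are at most $\Lambda/2$ other runs, each with expected cost at most $B_j(4^j+2)\le\frac32R$. The total is at most $6S$.

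**Choice of run.** Let $E_i$ be the simulation error of run $i$. By the definition of $\hat\jmath$, every $j$ satisfies

$$\Big\|\widehat z-\int\Psi\,d\sigma_{\hat\jmath}\Big\|\le\frac{\|Z^{(j)}\|}{B_j}+c_j+\max_i(E_i-c_i)_+.\tag{11}$$

By (10), the last term has second moment at most $144/S+72\Lambda e^{-2\Lambda}\lesssim1/S$.

Put $\gamma_0=\Lambda/\sqrt S\le\gamma$. If $D\le4\gamma_0$, take $j=0$, and note that $D^2\le4D\min\{D,\gamma\}$.

Otherwise take $j\ge1$ with $4^j\le D/\gamma_0<4^{j+1}$. This run exists because $D/\gamma_0\le2\sqrt S/\Lambda\le S/\Lambda$. It has $B_j\ge S/(4^{j+1}\Lambda)$, so

$$\frac{D^2}{4^j}\le4D\gamma_0,\qquad\frac\Lambda{B_j}\le4^{j+1}\gamma_0^2\le4D\gamma_0.$$

In this case $\gamma_0\le\min\{D,\gamma\}$. In both cases, (9) and (11) give

$$\mathbb E\Big[\mathbf 1_G\Big\|\int\Psi\,d(\mu^\star-\sigma_{\hat\jmath})\Big\|^2\Big]\lesssim D\min\{D,\gamma\}+\frac1S+\tau^2+\delta_n^2.$$

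**Normalization.** Let $M$ be the mass of $\sigma=\sigma_{\hat\jmath}$. Then $m_\sigma=Mm_{\widehat\nu}$, including when $M=0$. Hence

$$\|m^\star-m_{\widehat\nu}\|\le\|m^\star-m_\sigma\|+|1-M|\le2\Big\|\int\Psi\,d(\mu^\star-\sigma)\Big\|.$$

On $G^c$, the squared error is at most $4$, which contributes at most $8/S$. This proves (3). $\square$

### A.2 Proof of the recovery theorem

**Proof of Theorem 2.** Put $x_k=\sqrt{2\mathbb EF(\mu_k)}$. Apply Theorem 1 conditionally on the data and the earlier rounds, and then use (2). This gives

$$\mathbb E\|m^\star-m_{\widehat\nu}\|^2\le\kappa(x_k^2+b^2)+C_0(S^{-1}+n^{-1}).$$

Also $\mathbb E\|m_{\lambda_k}-m_{\mu_k}\|^2\le1/S$. Minkowski's inequality yields

$$x_{k+1}\le(\ell+\sqrt\kappa)x_k+\sqrt\kappa\,b+C(S^{-1/2}+n^{-1/2})+\varepsilon_{\rm fit}.\tag{12}$$

Since $\ell+\sqrt\kappa\le0.7$, summing the geometric series and squaring proves (4). Under KL-stability, take $b=0$ and apply that condition to $\mu_T$ to obtain (1). $\square$

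**Proof of Corollary 1.** For (a), we have $\ell^2=n^{-1/2}\le\kappa$, so $(\ell+\sqrt\kappa)^6\le(4\kappa)^3$. The condition on $n$ gives $\kappa\le1/25$ and $(4\kappa)^3\le1/n$. Apply (4) with $F_0\le2$.

For (b), let $r=\|m^\star-m_{\mu_k}\|\le2$. KL-stability implies that $w=d\mu^\star/d\mu_k$ exists. Choose $U$ with $\log U-1=10\sqrt{C_0}/\alpha$. Taking $v=\min\{w,U\}$ shows that $\mu_k$ $(U,\tau_k)$-covers $\mu^\star$, where $\tau_k=\mathbb E_{\mu_k}(w-U)_+$.

The function $w\log w-w+1$ is nonnegative, and it exceeds $w(\log U-1)$ when $w>U$. Therefore

$$\tau_k\le\frac{\mathrm{KL}(\mu^\star\|\mu_k)}{\log U-1}\le\frac{r^2}{20\sqrt{C_0}}\le\frac r{10\sqrt{C_0}}.$$

The term $\tau_k^2$ in (3) thus adds $x_k/10$ to (12). With $\varsigma=U$, the condition $S\ge e^{C/\alpha}$ ensures $\kappa\le1/100$. The contraction factor is again at most $0.7$, and (1) follows.

For (c), considering $F\le\varepsilon^2$ and $F>\varepsilon^2$ separately shows that $F^\theta\le\varepsilon^{2\theta-2}(F+\varepsilon^2)$. So (2) holds with $\alpha=\varepsilon^{2-2\theta}/C_H$ and $b=\varepsilon$. Apply Theorem 2, and then Jensen's inequality for the Hellinger bound. $\square$

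### A.3 Lower bounds

Write $r=\|m^\star-m_\nu\|$. We use Pinsker's inequality and the chain rule for adaptive sampling: the KL divergence between two transcript laws equals the expected sum of the divergences of the individual calls.

#### A.3.1 An unknown offset

**Lemma 4.** *For $S\ge1$, there is a problem in which every law is $(1/11,0)$-stable, $\pi$ $2$-covers $\mu^\star$, $H^2(\pi)\le1/S$, and cost at most $S$ implies risk at least $1/(200S)$.*

*Proof.* Take $\mathcal X=\{0,1\}$, uniform $\pi$, observations $Y\in\{\pm1\}$, and $\phi(y)=y$. Put $h_0=1/(5\sqrt S)$. For $h=\pm h_0$, let

$$\psi(x)=x-\tfrac12-h,\qquad\mu^\star(1)=\tfrac12+h.$$

Both observation laws are uniform, and $r=|\nu(1)-\frac12-h|$. Bounding Hellinger distance by $\chi^2$ gives $H^2(\nu)\le r^2/(\frac14-h^2)\le11F(\nu)$. Similarly, $H^2(\pi)\le\chi^2(\mu^\star\|\pi)=4h^2\le1/S$, which also proves coverage.

One call has KL divergence at most $(2h_0)^2/(1-0.7^2)\le10h_0^2$ between the two channels. The transcripts therefore have divergence at most $0.4$ and total variation distance below $\frac12$. The sets of outputs with $r<h_0$ are disjoint for the two signs. Under one sign, $\Pr(r\ge h_0)\ge\frac14$, so the risk is at least $h_0^2/8$. $\square$

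#### A.3.2 Many hidden states

**Lemma 5.** *Let $0<p\le\frac12$ and $\varsigma\ge10$, and let $J\ge1$ be an integer. There is a problem in which $\pi$ $\varsigma$-covers $\mu^\star$, a known law $\mu$ has $H^2(\mu)\le2p$, and every law satisfies*

$$H^2(\nu)\le12\sqrt J\,r.\tag{13}$$

*On this problem, cost at most $S\le10^{-4}\varsigma J^2/p^2$ implies risk at least $p^2/(4\cdot10^4J)$.*

*Proof.* **Construction.** Put $A=\lfloor\varsigma/(4p^2)\rfloor$ and $\Delta=1/(2\sqrt J)$. Then $A\ge10$ and $A\ge\varsigma/(8p^2)$, so $S\le J^2A/1250$.

The clean space is $\{0\}\cup([J]\times[A])$, and the pairs are indexed by $a\in[A]^J$. State $0$ produces a fixed observation with feature zero. State $(j,i)$ produces $(j,y)$, where $y\in\{\pm1\}$ has mean $\Delta\mathbf 1\{i=a_j\}$. Let $\phi(j,y)=(\mathbf e_j,y)/\sqrt2$, where $\mathbf e_j$ is a standard basis vector of $\mathbb R^J$. Set

$$\mu^\star=(1-p)\delta_0+\frac pJ\sum_j\delta_{(j,a_j)},\qquad\pi=\tfrac12\delta_0+\tfrac12\mathrm{Unif}([J]\times[A]),\qquad\mu=\delta_0.$$

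The observation law does not depend on $a$. The importance second moment is $2(1-p)^2+2p^2A\le\varsigma$, and $H^2(\mu)\le\|\mu-\mu^\star\|_1=2p$.

**Stability.** For a law $\nu$, let $\nu_j$ be the mass of cell $\{j\}\times[A]$, and let $Q=\sum_j\nu(j,a_j)$. Then

$$2r^2=\sum_j(\nu_j-p/J)^2+\Delta^2(Q-p)^2.$$

Thus $e:=\sum_j|\nu_j-p/J|\le\sqrt{2J}\,r$ and $|Q-p|\le2\sqrt{2J}\,r$. The mass outside the support of $\mu^\star$ is $q=\sum_j\nu_j-Q\le3\sqrt{2J}\,r$. Summing over state $0$, the states $(j,a_j)$, and the remaining states gives

$$\|\nu-\mu^\star\|_1\le e+(e+q)+q\le12\sqrt J\,r.\tag{14}$$

This implies (13).

**Accuracy identifies most hidden states.** Let $\widehat a_j$ maximize $\widehat\nu(j,\cdot)$. If $\widehat a_j\ne a_j$, then cell $j$ contributes at least

$$|\widehat\nu(j,a_j)-p/J|+\widehat\nu(j,\widehat a_j)\ge p/J$$

to the $\ell_1$ error. By (14), an output with $r\le r_0:=p/(100\sqrt J)$ has $\widehat a_j=a_j$ in at least a fraction $0.88$ of the cells.

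**Few hidden states can be identified.** Draw $a$ uniformly. Stop the procedure, with an arbitrary output, if it attempts more than $10S$ calls. By Markov's inequality, this changes the output with probability at most $0.1$. Let $n_j$ count the calls in cell $j$, and put $M=100S/J$. At most $J/10$ cells have $n_j>M$.

Fix $j$ and the other coordinates of $a$. Abort the procedure if it attempts more than $M$ calls in cell $j$. Let $P_i$ be the resulting law when $a_j=i$. Let $P_0$ be the law when all states of cell $j$ produce fair signs, and let $n_{ji}$ count the calls at $(j,i)$. Since $-\frac12\log(1-\Delta^2)\le\Delta^2$,

$$\mathrm{KL}(P_0\|P_i)\le\Delta^2\,\mathbb E_0n_{ji},\qquad\sum_i\mathbb E_0n_{ji}\le M.$$

The events $\mathcal E_i=\{\text{no abort},\ \widehat a_j=i\}$ are disjoint. Pinsker's and Jensen's inequalities give

$$\frac1A\sum_iP_i(\mathcal E_i)\le\frac1A+\sqrt{\frac{\Delta^2M}{2A}}=\frac1A+\sqrt{\frac{25S}{2J^2A}}\le0.2.$$

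Hence $\Pr(\widehat a_j=a_j,\ n_j\le M)\le0.2$ for each $j$, and the expected fraction of correct cells is at most $0.3$. For the original procedure, it follows that

$$\Pr(r\le r_0)\le0.1+0.3/0.88<\tfrac12.$$

Its risk is therefore at least $r_0^2/4$. $\square$

#### A.3.3 Proof of Theorem 3

For (a), apply Lemma 5 with $p=D/2$ and $J=\lceil100p\sqrt{S/\varsigma}\rceil$. The risk is at least

$$\frac{cp^2}{1+p\sqrt{S/\varsigma}}\gtrsim D\min\{D,\sqrt{\varsigma/S}\}.$$

Lemma 4 with $\mu=\pi$ gives risk at least $c/S$. Choose whichever problem has the larger bound.

For (b), first suppose $\alpha>\varepsilon/9$. Apply Lemma 4 with $S=1/(400\varepsilon^2)\ge1$. Risk at most $\varepsilon^2$ then requires cost above $1/(400\varepsilon^2)\gtrsim\varepsilon^{-2}+\alpha^{-2}$.

Now suppose $\alpha\le\varepsilon/9$. Apply Lemma 5 with

$$J=\Big\lfloor\frac{\varepsilon^2}{72\alpha^2}\Big\rfloor\ge1,\qquad p=300\varepsilon\sqrt J\le\frac{36\varepsilon^2}\alpha\le\frac12.$$

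By (13), every law satisfies $\alpha H^2(\nu)\le\sqrt2\,\varepsilon r\le F(\nu)+\varepsilon^2$. The risk bound of the lemma equals $\frac94\varepsilon^2$. Risk at most $\varepsilon^2$ therefore requires cost above

$$10^{-4}\,\frac{\varsigma J^2}{p^2}\gtrsim\frac{\varsigma J}{\varepsilon^2}\gtrsim\frac\varsigma{\alpha^2}\ge\varepsilon^{-2}+\alpha^{-2}.\qquad\square$$

### A.4 The original selection rule

**Proof of Proposition 1.** This proof alone uses results of Anonymous (2027). For nonnegative weights $\omega$ of mean one on a bank of size $N$, write

$$M(\omega)=\frac1N\sum_i\omega_i\psi(X_i),\qquad\|\omega-\mathbf 1\|_\lambda^2=\frac1N\sum_i(\omega_i-1)^2.$$

We need two facts.

First, Theorem 2 of that paper, applied to one round with $\eta/m\le\frac14$, gives

$$x_{k+1}\le\tfrac{\sqrt5}4x_k+\tfrac32\varepsilon_k+C(n^{-1/2}+N^{-1/2}+\varepsilon),\tag{15}$$

where

$$\varepsilon_k^2=\mathbb E\big[\|M(\omega)-m^\star\|^2+\eta^{-1}\|\omega-\mathbf 1\|_\lambda^2\big].$$

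Here $\omega$ is any comparator chosen before the round's simulations, and the incoming law may depend on the data. The required halfway weights $(\mathbf 1+\omega)/2$ are feasible because $\ell\le\frac12$.

Second, its Proposition 2 shows that for any law $\nu$ with $\chi=\chi^2(\nu\|\mu_k)<\infty$, some such comparator satisfies, conditionally on the past,

$$\mathbb E\|\omega-\mathbf 1\|_\lambda^2\le4\chi,\qquad\mathbb E\|M(\omega)-m_\nu\|^2\le32(1+\chi)/N.$$

We choose $\nu$ according to $r=\|m^\star-m_{\mu_k}\|$. If $r\ge\alpha/100$, take $\nu=\mu^\star$. The conditional contribution to $\varepsilon_k^2$ is at most $32\varsigma/N+4\varsigma/\eta\le r^2/200$ for large $C$.

If $r<\alpha/100$, use the decomposition of Section A.1.1 at $\mu_k$. Then $D\le r^2/(2\alpha)$ and $p\le r/100$. Take $\nu=(1+u)\mu_k/(1-p)$. By (6),

$$\|m_\nu-m^\star\|\le2p\le r/50,\qquad\chi\le24D\le12r^2/\alpha\le1.$$

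The conditional contribution is at most

$$2(r/50)^2+\frac{128}N+\frac{48r^2}{\alpha\eta}\le\frac{r^2}{200}+\frac{128}N.$$

Combining the cases gives $\varepsilon_k\le x_k/\sqrt{200}+12/\sqrt N$. The coefficient of $x_k$ in (15) is then below $0.7$. Iterating, squaring, and applying KL-stability to $\mu_T$ proves (1). $\square$
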